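# Byzantine Learning without Consensus: How Much Negative Curvature Defeats an Omniscient Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicated parameter servers can only leave a saddle point together if they leave it in the same direction. Choosing that direction resembles consensus, which is slow against an omniscient adversary. We determine how the cost depends on the number of directions available.

We consider $n$ servers, $f<n/3$ of which are corrupted adaptively. The loss has Lipschitz gradient and Hessian, and the servers can estimate both. They must output nearly identical models whose loss is essentially no higher than that of the highest approximate critical point with fewer than $k$ directions of significant negative curvature.

We introduce KongMing. Given sufficiently accurate estimates, it solves this task with high probability in an asynchronous network once $k$ exceeds a constant times $(f^2/n)\log(n/f)$ plus a logarithmic term. Its latency and the accuracy it needs are independent of $n$, $f$ and the dimension. Conversely, if the estimates may have errors of inverse polynomial size in $n$, every protocol needs $\Omega(f^2/(nk\log n))$ rounds, even in a synchronous network. In synchronous networks, with inverse polynomial accuracy and $k$ at least logarithmic, a variant of KongMing matches this bound up to logarithmic factors.

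## 1 Introduction

Distributed learning first obtained protection against Byzantine *workers*, through robust aggregation at a trusted server [3]. El Mhamdi, Guerraoui, Guirguis and Rouault [13] then proposed GuanYu, which also distrusts the *server*. They argued against state machine replication, which is costly and has no deterministic asynchronous solution [18]. Their replicas only stay close to each other. They also suggested that high dimension works to the adversary's disadvantage. Their analysis assumes that the replicas eventually become nearly collinear.

Later work removed that assumption and treated heterogeneous data [14, 15, 17]. The non-convex guarantees in this line of work concern the norm of the gradient, in the limit or at a randomly selected step. A saddle point satisfies them, however high its loss.

**Saddle points call for agreement.** A trusted server escapes saddles despite Byzantine workers by adding noise of its own [1, 26]. Replicas need *common* noise. If each contributes a random vector, Byzantine replicas that see the honest vectors can cancel their sum.

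One can restore a common decision with randomized consensus. Against an omniscient adaptive adversary this takes polynomially many rounds when $f=\Theta(n)$ [2]. Efron [12] recently settled the synchronous case, where committee protocols take $\tilde O(1+f^2/n)$ rounds [11]. In asynchronous networks with $n=3f+1$, the best published latency we know of is $\tilde O(n^{12})$ [21].

**Wide saddles.** There is evidence that high-loss critical points of large models have many directions of negative curvature [9]. With one such direction there are two separate exits. With $k$ directions the exits form a sphere, and the replicas only need to keep their common noise away from its center. We ask whether this makes learning easier than consensus, and by how much.

**Contributions.** We work with a smooth loss and inexact gradient and Hessian estimates. The goal is to descend to the level of the highest approximate critical point of index below $k$.

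1. We give an asynchronous algorithm with resilience $n>3f$ whose latency does not depend on $n$, $f$ or the dimension. It requires $k\gtrsim (f^2/n)\log(n/f)$ plus a logarithmic term (Theorem 1). Up to that term, $O(n)$ directions always suffice.
2. In synchronous networks, with finer estimates, we handle every $k$ above a logarithm at a slowdown of $\tilde O(1+f^2/(nk))$ (Theorem 2).
3. We show that $\tilde\Omega(f^2/(nk))$ rounds are necessary against an adaptive adversary, even with inverse polynomial estimation errors (Theorem 3).

The suggestion of [13] thus holds in a precise form. The dimension that matters is the index of the saddles, and it divides the $f^2/n$ cost of consensus.

Several ingredients come from earlier work:

- Validated broadcast is Bracha's [4]; see [10] for its use in approximate agreement.
- Our tests on random vectors are related to the fraud detection of [21, 24] and to regularity conditions in robust mean testing [5].
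- Other relaxed shared coins appear in [6] for crash faults and in [19] with secret sharing.
- Rotating committees come from [8, 11].
- The lower bound follows Efron's plan [12]: find a fault pattern that succeeds with small probability, then amplify it as in [16, 20]. We apply this plan to a high-dimensional family of executions, in the spirit of [7].

Section 2 gives the model. Section 3 presents the algorithm and the theorems. Section 4 discusses their cost and scope, and Section 5 concludes. Complete proofs follow the references.

## 2 Model

There are $n\ge 3f+1$ servers, with $f\ge1$, connected by reliable authenticated channels. Messages may contain real numbers. All servers know an initial model $\theta_0\in\mathbb R^d$. Norms are Euclidean for vectors and operator norms for matrices.

A server accesses the loss $L$ through an *oracle of accuracy $\zeta$*. On a query $\theta$, the oracle returns a vector within $\zeta$ of $\nabla L(\theta)$ and a symmetric matrix within $\zeta$ of $\nabla^2L(\theta)$.

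The oracle stands for the workers. Suppose that at most $\bar f$ workers are Byzantine, that they are a minority, and that honest workers have accuracy $\zeta/3$. A server can then wait for an answer within $2\zeta/3$ of the answers of $\bar f+1$ workers. That answer has accuracy $\zeta$. Workers play no other role here.

### 2.1 Asynchronous Network / Synchronous Network

When activated, a server receives a batch of messages, queries its oracle, draws fresh randomness and sends messages, in this order.

In an *asynchronous* network, the adversary schedules all deliveries. Latency is measured in units of the longest delay between honest servers, which the servers do not know. In a *synchronous* network, all servers are activated at times $0,1,2,\dots$ and every message takes one round. Local computation and oracle queries take no time in either case.

### 2.2 Adversary Capabilities

The adversary sees every state and message, but cannot predict future random draws. It chooses the loss knowing the protocol, including any seed built into it. It also chooses the oracle errors, separately for each server.

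The adversary is *adaptive*: it may corrupt up to $f$ servers at any time, including between a server's draw and the sending of its messages. A server is *honest* if it is never corrupted.

### 2.3 Learning Task

Fix $\varepsilon>0$ and $1\le k\le d$. A point $\theta$ is a *trap* if $\|\nabla L(\theta)\|\le\varepsilon$ and $\nabla^2L(\theta)$ has fewer than $k$ eigenvalues below $-\sqrt\varepsilon$. Let
$$\ell_k=\sup\{L(\theta):\theta\text{ is a trap}\}.$$

An execution achieves **$(\varepsilon,k)$-learning** if every honest server outputs a model, these models are pairwise within $\varepsilon$, and each has loss at most $\ell_k+\varepsilon$.

For $k=1$, traps are the usual approximate local minima. If every approximate critical point of high loss has $k$ eigenvalues below $-\sqrt\varepsilon$, then $\ell_k$ is close to the global minimum.

## 3 KongMing

The algorithm bears the courtesy name of Zhuge Liang, the strategist who served alongside Guan Yu.

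### 3.1 Background

**Reliable broadcast.** Every broadcast uses Bracha's protocol [4], which for $n>3f$ has three properties:

- A broadcast of an honest server is delivered, unchanged, to all honest servers within 3 time units.
- Uncorrupted servers never deliver different contents for the same broadcast.
- Once an uncorrupted server delivers a broadcast, all honest servers do so within 2 time units.

The last two properties also cover a server that is corrupted later, because each delivery is backed by $f+1$ honest servers. Servers keep relaying after they output.

**Blend.** This routine makes valid proposals nearly equal. It uses a validity rule that depends only on delivered broadcasts and remains satisfied when more are delivered.

At level 0, each server broadcasts a vector. Others *accept* it once it is delivered and valid. At level $j\ge1$, each server waits until it has accepted level-$(j-1)$ items from $n-f$ servers, and broadcasts that set of $n-f$ names. This item is accepted once it is delivered and the items it names are accepted. Its value is the mean of their values. Each server outputs the value of its own item at level $\lceil\log_2(4/\zeta)\rceil$.

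### 3.2 Notations

Let $\Delta\ge\varepsilon^2$ bound $L(\theta_0)-\inf L$, and let $p\le1/3$ be the allowed failure probability.

The servers are split into $R$ committees whose sizes differ by at most one. In the asynchronous algorithm $R=1$, so the committee is the whole system. A committee of size $n'$ has *tolerance* $f'=\lfloor fn'/n\rfloor$, so that $n'>3f'$.

For a small absolute constant $c_0$, set
$$T=\left\lfloor \frac{24\Delta}{\varepsilon^2}\right\rfloor+1,\qquad \lambda=\log\frac{RT}{p},\qquad \gamma=\sqrt\varepsilon,$$
$$r=200\,\varepsilon^{3/4},\qquad \delta=\frac{\varepsilon^2}{1000\,rR},\qquad \zeta=\frac{c_0\varepsilon^2}{R^{3/2}} .$$

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-3/4]$ and to $0$ on $[-1/2,\infty)$. To a vector $g$ and a symmetric matrix $H$ we associate
$$\hat g=\frac{g}{\max(\|g\|,\varepsilon/\sqrt R)},\qquad M=H+8\,\hat g\hat g^{\top},\qquad \Phi=\varphi(M/\gamma). \tag{1}$$
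The matrix $\Phi$ retains directions of negative curvature that are nearly orthogonal to the gradient.

**Certificates.** Number the members of a committee $1,\dots,n'$. Let $y_j$ be the unit vector delivered from member $j$, if any. Vectors of any other norm are ignored. Let $\kappa=1/200$, and let $C_1$ be a large absolute constant. We use Test I if $k-1\ge C_1(n'+\lambda)$, and Test II otherwise.

*Test I.* A certificate is a positive semidefinite matrix $Z$ indexed by $\{0,\dots,n'\}$ such that:

- $Z_{00}=1$ and $Z_{0j}=Z_{jj}=:u_j$ for all $j\ge1$;
- $\sum_j u_j\ge n'-f'$, and $u_j=0$ unless $y_j$ has been delivered;
- the $n'\times n'$ matrix $K$ with zero diagonal and off-diagonal entries $K_{ij}=Z_{ij}\langle y_i,y_j\rangle$ satisfies $\|K\|\le\kappa$.

Rows of $Z$ with $u_j=0$ vanish, so undelivered vectors play no role. The *value* of the certificate is $\sum_j u_jy_j/\sqrt{n'}$.

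*Test II.* A certificate is a set $S$ of $n'-f'$ members whose vectors have been delivered, such that $\|\sum_{j\in A}y_j\|\le\sqrt{n'}/10$ for all $A\subseteq S$ with $|A|\le f'$. Its value is $\sum_{j\in S}y_j/\sqrt{n'}$.

In both tests the value must also have norm at most 2.

### 3.3 KongMing's Algorithm

The algorithm runs $T$ epochs of $R$ steps, with one step per committee. Server $i$ holds a model $\theta^{(i)}$, initially $\theta_0$, and outputs it after the last step. One step proceeds as follows.

1. **Gradient move.** Query the oracle at $\theta^{(i)}$, obtain a gradient $\tilde g$, and set $z_i=\theta^{(i)}-\tilde g$. Query again at $z_i$, and compute $M_i$ and $\Phi_i$ from the answer by (1).
2. **Draw.** If $i$ belongs to the current committee, it takes the span of $k-1$ orthonormal eigenvectors of $M_i$ with lowest eigenvalues. It draws a uniform unit vector $\xi_i$ in this span and broadcasts it.
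3. **Common direction.** Wait until a certificate exists, and propose its value to Blend with the certificate attached. A proposal is valid when its certificate passes the test. Let $v_i$ be the output.
4. **Contraction.** Propose $x_i=z_i+r\Phi_iv_i$ to a second Blend. A proposal is valid when it is within $2\delta$ of the delivered proposals of $f+1$ servers. The output is the new $\theta^{(i)}$.

In the synchronous variant, steps start at fixed rounds. A server that has no certificate three rounds into a step broadcasts a *complaint*. Once $f+1$ complaints are delivered, the zero vector becomes valid in item 3, and a server still without a certificate proposes it.

### 3.4 Assumptions and Guarantees

**Assumption 1.** Both $\nabla L$ and $\nabla^2L$ are 1-Lipschitz, and $L(\theta_0)-\inf L\le\Delta$.

Other Lipschitz constants reduce to these by rescaling $\theta$ and $L$. Below, $C$, $c$ and $\varepsilon_0$ are positive absolute constants. We always assume $n>3f$ and $\varepsilon\le\varepsilon_0$.

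**Theorem 1 (asynchronous networks).** *Suppose that Assumption 1 holds, that the oracles have accuracy $c_0\varepsilon^2$, and that*
$$k\ \ge\ C\left(\frac{f^2}{n}\log\frac nf+\log\frac Tp\right).$$
*With probability at least $1-p$, KongMing with $R=1$ achieves $(\varepsilon,k)$-learning with latency $O(\Delta\varepsilon^{-2}\log(1/\varepsilon))$.*

**Theorem 2 (synchronous networks).** *Suppose that Assumption 1 holds and that $k\ge C\log(nT/p)$. Let*
$$R=\left\lceil \frac{Cf^2\log n}{nk}\right\rceil,$$
*and suppose that the oracles have accuracy $c_0\varepsilon^2R^{-3/2}$. With probability at least $1-p$, the synchronous variant achieves $(\varepsilon,k)$-learning in $O(R\,\Delta\varepsilon^{-2}\log(R/\varepsilon))$ rounds.*

**Theorem 3 (lower bound).** *Let $k\ge1$, $d\ge k+2$ and $0<\zeta\le1$. Let $N$ be an integer with*
$$1\le N\le \frac{c\,f^2}{nk\log(n/\zeta)} .$$
*For every randomized synchronous protocol, there are a loss satisfying Assumption 1 with $\Delta=1$, oracles of accuracy $\zeta$, and an adaptive adversary such that $(\varepsilon,k)$-learning is achieved within $N$ rounds with probability at most $1/10$.*

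Theorem 3 allows unlimited local computation, oracle queries and message sizes. It also bounds asynchronous latency, since the adversary may choose a synchronous schedule.

Fix $\varepsilon$, $\Delta=1$, $p=1/3$ and accuracy $c_0\varepsilon^2n^{-3/2}$. Let $d\ge k+2$, and let $k$ exceed a sufficiently large multiple of $\log n$. Theorems 2 and 3 then show that the synchronous round complexity is
$$\tilde\Theta\!\left(1+\frac{f^2}{nk}\right).$$
In asynchronous networks, Theorems 1 and 3 place the threshold for polylogarithmic latency at $k=\tilde\Theta(1+f^2/n)$.

### 3.5 Proof Intuition

1. **The honest noise cannot be cancelled.** A sum of $n$ random unit vectors has norm about $\sqrt n$. In dimension $k$, the worst $f$ of them have a sum of norm about $\sqrt f+f\sqrt{\log(n/f)/k}$. Byzantine vectors that pass Test II are held to a comparable bound, which gives the threshold. When $f$ approaches $n/3$, this comparison is too crude. We then use Test I and the fact that two quorums drawn from the same distribution overlap more, on average, than two worst-case quorums.
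2. **The update is continuous.** The usual negative-curvature step chooses its sign from the gradient. Replicas could disagree on that sign. The rank-one term in (1) makes either sign harmless.
3. **Few directions leave a topological obstruction.** We use losses whose minimizers are the unit vectors orthogonal to a direction $u$ that each server knows only approximately. A fast protocol that never fails would yield a nowhere-vanishing tangent field on an even-dimensional sphere. Counting executions gives a fault pattern that defeats the protocol with probability $e^{-\tilde O(kN)}$. The adversary can force that event with $\tilde O(\sqrt{nkN})$ corruptions.

## 4 Cost and Scope

**Cost.** Each step uses two oracle queries per server and $O(n\log(1/\zeta))$ broadcasts in total. Hessians never travel between servers.

Test I requires at most $n$ semidefinite feasibility problems of order $O(n)$ per server and step. Under Theorem 1, it is the test used whenever $f>n/400$. For Test II we only offer exhaustive search, which takes time exponential in $n$. We have not optimized the constants or the dependence on $\varepsilon$.

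**Scope.** The guarantee concerns the loss of the final models, which need not be stationary. The failure probability includes the possibility of waiting forever.

The lower bound relies on adaptive corruption. Against corruptions fixed in advance, Monte Carlo consensus with nearly optimal resilience has polylogarithmic latency [23].

**Width creates index.** The following standard computation [22] illustrates $\ell_k$. Let $L(U)=F(UU^\top)$, where $U\in\mathbb R^{m\times w}$ and $F$ is smooth and convex. This covers matrix sensing and one-hidden-layer networks with quadratic activations and unit output weights. Let $X^*$ minimize $F$ over positive semidefinite matrices, and suppose $w\ge m+k$.

Put $S=\nabla F(UU^\top)$, so that $\nabla L(U)=2SU$. For unit vectors $x\in\mathbb R^m$ and $z\in\ker U$, the second derivative of $L$ along $xz^\top$ is $2x^\top Sx$. Since $\dim\ker U\ge k$, every trap has $S\succeq-(\sqrt\varepsilon/2)I$. By convexity, every trap therefore satisfies
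$$L(U)-F(X^*)\le\langle S,UU^\top-X^*\rangle\le \tfrac{\varepsilon}{2}\|U\|_F+\tfrac{\sqrt\varepsilon}{2}\operatorname{tr}X^* .$$

For such models, $k$ extra columns turn $(\varepsilon,k)$-learning into approximate global minimization. If $L$ has bounded sublevel sets, the remark at the end of Section 7 supplies the required smoothness.

## 5 Conclusion

In our model, learning against an omniscient adaptive adversary becomes easier as saddles gain directions of descent. In synchronous networks, index $k$ divides the cost $f^2/n$ of agreement by $k$, up to logarithmic factors. Once $k$ exceeds $f^2/n$ by logarithmic factors, the latency no longer depends on the size of the system, even under asynchrony and at optimal resilience.

We leave open the asynchronous latency below the threshold, and whether gradient estimates of dimension-free accuracy can replace the Hessian oracle.

---

# Supplementary Material: Convergence and Optimality of KongMing

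## 6 Preliminary material

### 6.1 Blend

**Lemma 1.** *Suppose the valid proposals have diameter at most 4. Then the outputs of uncorrupted servers are convex combinations of valid proposals and are pairwise within $\zeta$. If, by some time, all honest servers have proposed and have accepted each other's proposals, they all output within $O(\log(1/\zeta))$ further time units.*

*Proof.* By reliable broadcast, an item has the same value wherever it is accepted. Two sets of $n-f$ names each contain at most $f$ names outside the other. The corresponding means thus differ by at most $f/(n-f)<1/2$ times the diameter of the previous level. This proves the first claim.

An honest item at level $j\ge1$ refers only to items its sender has accepted. Everything needed to accept it is therefore delivered to all honest servers within 3 time units. There are at least $n-f$ honest servers, so each level takes constant time. ∎

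### 6.2 Smooth functions of matrices

**Lemma 2.** *There is a constant $C_\varphi$ such that $\|\varphi(A)-\varphi(B)\|\le C_\varphi\|A-B\|$ for symmetric matrices $A,B$ of any order.*

*Proof.* The function $\varphi'$ is smooth and compactly supported, so $\varphi'(x)=\int\psi(t)e^{itx}\,dt$ with $\psi$ integrable. Hence
$$\varphi(A)-\varphi(B)=\int\psi(t)\,\frac{e^{itA}-e^{itB}}{it}\,dt .$$
It remains to use $\|e^{itA}-e^{itB}\|\le|t|\,\|A-B\|$. ∎

### 6.3 Adaptively chosen random vectors

Let $\xi$ be a uniform unit vector in a subspace of dimension $m$. The odd moments of $\langle x,\xi\rangle$ vanish, and its $2j$-th moment is at most $(2j-1)!!\,\|x\|^{2j}/m^j$. For a fixed matrix $D$ with $\|D\|\le1$, the vector $X=D\xi$ therefore satisfies
$$\|X\|\le1,\qquad \mathbb E\,e^{\langle x,X\rangle}\le e^{\|x\|^2/(2m)}\quad\text{for all }x. \tag{2}$$

**Lemma 3.** *Let $X_1,\dots,X_n$ be revealed one at a time, the next index being determined by the past. Suppose each satisfies (2) conditionally on the past. Set to zero any vector that is never revealed. For fixed $\beta\in\mathbb R^n$ with $\sigma=\|\beta\|^2>0$, and for $t>0$,*
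$$\Pr\left[\ \Big|\,\big\|\textstyle\sum_i\beta_iX_i\big\|^2-\sum_i\beta_i^2\|X_i\|^2\Big|>t\right]\le2\exp\left(-\frac{mt^2}{8\sigma(\sigma+t)}\right).$$

*Proof.* Let $S$ be the running sum, and let $Y$ be the running value of the expression inside the absolute value. Stop when $|Y|>t$. Before stopping, $\|S\|^2\le\sigma+t$.

Revealing $X_i$ adds $2\beta_i\langle S,X_i\rangle$ to $Y$. By (2), the conditional moment generating function of this increment at $s$ is at most $\exp(2s^2\beta_i^2(\sigma+t)/m)$. Each index occurs at most once, so the stopped value satisfies
$$\mathbb Ee^{sY}\le\exp\big(2s^2\sigma(\sigma+t)/m\big).$$
Chernoff's bound, applied to both signs, concludes. ∎

## 7 Convergence

### 7.1 Formulation

We prove Theorems 1 and 2 together. For $t\ge1$, let $\theta_t$ be the first model obtained by a then uncorrupted server upon completing $t$ steps. This reference model is fixed before any uncorrupted server draws in the next step.

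We show that each step raises $L(\theta_t)$ by at most $\varepsilon^2/(12R)$, and that each epoch without a trap lowers it by at least $\varepsilon^2/24$.

### 7.2 Lemmas

#### 7.2.1 The common direction does not vanish

In this subsection, $n$ and $f$ denote the size and tolerance of one committee, and $m=k-1$. Before drawing $\xi_i$, member $i$ is assigned a matrix $D_i$ with $\|D_i\|\le1$. This matrix may depend on the past and is used only in the analysis. We set $\xi_i=0$ if member $i$ makes no draw while uncorrupted.

**Lemma 4.** *There is an absolute constant $C_2$ with the following property. Suppose $n>3f$, $\lambda\ge1$ and*
$$m\ge C_2\left(\frac{f^2}{n}\log\frac{en}{f}+\lambda\right), \tag{3}$$
*where the first term is zero if $f=0$. With probability at least $1-e^{-\lambda}$, the following holds for every set $G$ of $n-f$ members that have drawn and for which $y_i=\xi_i$.*

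*(a) The vectors of $G$ alone admit a certificate.*

*(b) For every convex combination $v$ of values of certificates, there is $u\in[0,1]^G$ such that $w=\sum_{i\in G}u_i\xi_i/\sqrt n$ satisfies*
$$\langle v,w\rangle\ge\frac1{50},\qquad \|w\|\le2,\qquad \Big\|\sum_{i\in G}u_iD_i\xi_i\Big\|\le2\sqrt n .$$

*Proof for Test I.* Here $m\ge C_1(n+\lambda)$. Take a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.

Apply Lemma 3 with $t=\kappa/2$ to each point of the net, for both $(\xi_i)$ and $(D_i\xi_i)$. For $C_1$ large enough, with probability at least $1-e^{-\lambda}$, the off-diagonal parts of both Gram matrices have norm at most $\kappa$. Assume this event.

For (a), take $Z=xx^\top$, where $x$ is the indicator vector of $\{0\}\cup G$. Its value has norm at most $\sqrt{1+\kappa}$.

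For (b), the constraints of Test I are convex, so $v$ is the value of a single certificate $Z$. Let $u$ be its diagonal. The two norm bounds follow from the Gram bounds. It remains to bound $\langle v,w\rangle$.

Let $B$ be the complement of $G$, so $|B|=f$. Give any undelivered $y_i$ an arbitrary unit value. Then
$$n\langle v,w\rangle=\Big\|\sum_{j\in G}u_jy_j\Big\|^2+\sum_{i\in B,\,j\in G}u_iu_j\langle y_i,y_j\rangle. \tag{4}$$
Since $\sum_{j\in G}u_j\ge n-2f$ and $f<n/3$, the first term is at least
$$\sum_{j\in G}u_j^2-\kappa n\ \ge\ \frac{(n-2f)^2}{n-f}-\kappa n\ \ge\ \frac n6-\kappa n .$$

For the second term, write $Z_{ij}=\langle a_i,a_j\rangle$ and put $b_i=a_0-a_i$. Then
$$\|b_i\|^2=1-u_i,\qquad \langle a_i,b_j\rangle=u_i-Z_{ij},\qquad 1-\langle b_i,b_j\rangle=u_i+u_j-Z_{ij}.$$
Expanding gives the identity
$$u_iu_j=\langle a_i,b_j\rangle\langle b_i,a_j\rangle+Z_{ij}\big(1-\langle b_i,b_j\rangle\big).$$
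Define
$$P=\sum_{i\in B}a_i\otimes b_i\otimes y_i,\qquad P'=\sum_{j\in G}b_j\otimes a_j\otimes y_j .$$
The second term of (4) equals
$$\langle P,P'\rangle+\sum_{i\in B,\,j\in G}K_{ij}\big(1-\langle b_i,b_j\rangle\big). \tag{5}$$

For vectors $e_i$ of norm at most 1 and any index sets $A,A'$, the bound $\|K\otimes I\|\le\kappa$ gives
$$\Big|\sum_{i\in A,\,j\in A'}K_{ij}\langle e_i,e_j\rangle\Big|\le\kappa n .$$
Taking $e_i=a_0$ and then $e_i=b_i$ shows that the sum in (5) is at least $-2\kappa n$. The same bound gives
$$\|P\|^2=\sum_{i\in B}u_i(1-u_i)+\sum_{i,j\in B}K_{ij}\langle b_i,b_j\rangle\le\frac f4+\kappa n .$$
Likewise $\|P'\|^2\le(n-f)/4+\kappa n$. Therefore
$$\langle P,P'\rangle\ge-\tfrac12\big(\|P\|^2+\|P'\|^2\big)\ge-\frac n8-\kappa n .$$
Altogether, $\langle v,w\rangle\ge\frac16-\frac18-4\kappa\ge\frac1{50}$.

*Proof for Test II.* Choose $C_2\ge400^2C_1$. If $f>n/400$, then (3) forces Test I. So here $f\le n/400$.

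Apply Lemma 3 with $t=n/400$ to both sequences. For $\beta$, take the all-ones vector and the indicator of each nonempty set of size at most $f$. The former fails with probability at most $2e^{-\Omega(m)}$. There are at most $(en/f)^f$ of the latter, and each fails with probability at most $2\exp(-mn/(6400f))$. By (3), the total is at most $e^{-\lambda}$ when $C_2$ is large.

On the remaining event, every sum of at most $f$ terms of either sequence has norm at most $\sqrt{n/200}\le\sqrt n/10$. Both full sums have norm at most $1.01\sqrt n$. The full sum of the $\xi_i$ has norm at least $0.99\sqrt n$, since at least $n-f$ of them are unit vectors.

Take $u=1$ on $G$. Removing the $f$ terms outside $G$ gives $0.89\le\|w\|\le1.11$, as well as the bound on $\sum_{i\in G} D_i\xi_i$. The set $G$ is a certificate, which proves (a).

For any certificate $S$, both $S\setminus G$ and $G\setminus S$ have at most $f$ elements. Its value is therefore within $0.2$ of $w$, and so is $v$. Hence $\langle v,w\rangle\ge0.89\cdot0.69>1/50$. ∎

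#### 7.2.2 Descent without choosing a sign

**Lemma 5.** *Let $z=\theta-\nabla L(\theta)$, and define $\Phi$ by (1) from $g=\nabla L(z)$ and $H=\nabla^2L(z)$. Let $\|v\|\le2$ and $q=r\Phi v$. Every $\theta'$ within $3\delta$ of $z+q$ satisfies*
$$L(\theta')\le L(\theta)-\frac{\|\nabla L(\theta)\|^2}{8}-\frac{\gamma\|q\|^2}{6}+\frac{\varepsilon^2}{12R}.$$

*Proof.* Put $\nu=\|\nabla L(\theta)\|$. Smoothness gives $L(z)\le L(\theta)-\nu^2/2$ and $\|g\|\le2\nu$. Write $g=\Gamma\hat g$, where $\Gamma=\max(\|g\|,\varepsilon/\sqrt R)$. Then $\Gamma^2\le4\nu^2+\varepsilon^2/R$.

The vector $q$ lies in the span of the eigenvectors of $M$ with eigenvalues at most $-\gamma/2$. With $b=\langle\hat g,q\rangle$, we get
$$\langle g,q\rangle+\tfrac12q^\top Hq=\Gamma b-4b^2+\tfrac12q^\top Mq\le\frac{\Gamma^2}{16}-\frac{\gamma\|q\|^2}{4}.$$
For $\varepsilon_0$ small, $\|q\|\le2r\le\gamma/2$. The Taylor remainder is then at most $\|q\|^3/6\le\gamma\|q\|^2/12$. Thus
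$$L(z+q)\le L(\theta)-\frac{\nu^2}{4}-\frac{\gamma\|q\|^2}{6}+\frac{\varepsilon^2}{16R}.$$

Since $\|\nabla L(z+q)\|\le2\nu+2r$, moving to $\theta'$ adds at most
$$6\delta\nu+6\delta r+\tfrac92\delta^2\ \le\ \frac{\nu^2}{8}+77\delta^2+6\delta r\ \le\ \frac{\nu^2}8+\frac{\varepsilon^2}{100R}.$$
Finally, $1/16+1/100\le1/12$. ∎

### 7.3 Proof of Theorems 1 and 2

#### 7.3.1 The committees are large enough

For Theorem 1, condition (3) follows directly from the hypothesis on $k$.

For Theorem 2, $k\ge C\log n$ gives $R\le n$, and hence $\lambda\le k/C$. Each committee has $n'\le2n/R$, so
$$\frac{f'^2}{n'}\le\frac{2f^2}{nR}\le\frac{2k}{C\log n}.$$
Thus (3) holds for every committee when $C$ is large.

Call a committee *sound* if at most $f'$ of its members are ever corrupted. By averaging, at least one committee is sound. When $R=1$, the only committee is sound.

#### 7.3.2 Contraction of the models

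We show by induction that uncorrupted servers start each step within $\zeta$ of its reference model $\theta=\theta_t$. This is true for $t=0$.

Define $z,g,H,M,\Phi$ from $\theta$ as in Lemma 5. For an uncorrupted server, $\|z_i-z\|\le3\zeta$. Its second oracle answer is therefore within $4\zeta$ of $g$ and of $H$.

The map $g\mapsto\hat g$ is a rescaling followed by projection onto the unit ball, so it is $(\sqrt R/\varepsilon)$-Lipschitz. With Lemma 2, this gives
$$\|M_i-M\|\le\frac{68\,\zeta\sqrt R}{\varepsilon}=\frac{68c_0\varepsilon}{R},\qquad \|\Phi_i-\Phi\|\le\mu:=\frac{68C_\varphi c_0\sqrt\varepsilon}{R}. \tag{6}$$

Apply Lemma 4 with $D_i=(\Phi_i-\Phi)/\mu$, which is determined before $\xi_i$ is drawn. By a union bound over the $RT$ steps, its conclusion holds at every step with probability at least $1-p$. Assume so from now on.

*The first Blend terminates.* If the committee is sound, Lemma 4(a) gives every honest server a certificate within 3 time units of the last honest draw. In the synchronous variant, no honest server then complains, so only certified values are valid.

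If the committee is not sound, we are in the synchronous variant. Either all honest servers complain, or one of them has a certificate that all can find two rounds later. In both cases every honest server makes a valid proposal within constant time.

Let $v$ be the output of one honest server. By Lemma 1, $\|v\|\le2$, and every honest $v_i$ is within $\zeta$ of $v$.

*The second Blend terminates.* With $q=r\Phi v$, every honest proposal satisfies
$$\|x_i-(z+q)\|\le3\zeta+r(2\mu+\zeta)=O\!\left(\frac{c_0\,\varepsilon^{5/4}}{R}\right).$$
This is at most $\delta=\varepsilon^{5/4}/(2\cdot10^5R)$ when $c_0$ is small. Honest proposals thus validate each other.

Every valid proposal is within $2\delta$ of an honest one, hence within $3\delta$ of $z+q$. By Lemma 1, the new models are within $3\delta$ of $z+q$ and within $\zeta$ of each other. This completes the induction and shows that Lemma 5 applies to every new model.

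Each step takes $O(\log(1/\zeta))$ time units, which gives the stated time bounds.

#### 7.3.3 Decrease of the loss

Consider a step with a sound committee at which $\theta$ is not a trap. We claim that
$$\frac{\|\nabla L(\theta)\|^2}{8}+\frac{\gamma\|q\|^2}{6}\ge\frac{\varepsilon^2}{8}. \tag{7}$$

This is immediate if $\|\nabla L(\theta)\|>\varepsilon$. Otherwise $\nabla^2L(\theta)$ has $k$ eigenvalues below $-\gamma$, and $\|z-\theta\|\le\varepsilon$. So $H$ has $k$ eigenvalues below $-\gamma+\varepsilon$. By interlacing, its rank-one perturbation $M$ has $k-1$ such eigenvalues.

By (6), for small $c_0$ and $\varepsilon_0$, each honest $M_i$ has $k-1$ eigenvalues below $-3\gamma/4$. Hence $\Phi_i\xi_i=\xi_i$ for honest members of the committee. Equivalently,
$$(I-\Phi)\xi_i=\mu D_i\xi_i .$$

Take $w$ from Lemma 4(b), for a set $G$ of honest members. Then $\|(I-\Phi)w\|\le2\mu$, and
$$2\|\Phi v\|\ge\langle\Phi v,w\rangle=\langle v,w\rangle-\langle v,(I-\Phi)w\rangle\ge\frac1{50}-4\mu\ge\frac1{100}.$$
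Thus $\|q\|\ge\varepsilon^{3/4}$ and $\gamma\|q\|^2\ge\varepsilon^2$, which proves (7).

By Lemma 5, the positive error terms of one epoch total at most $\varepsilon^2/12$. There are two cases.

- If some step of the epoch starts at a trap, the epoch ends with loss at most $\ell_k+\varepsilon^2/12$.
- Otherwise (7) applies to the step of a sound committee. The epoch then lowers the loss by at least $\varepsilon^2/8-\varepsilon^2/12=\varepsilon^2/24$.

Since $T\varepsilon^2/24>\Delta$, the first case occurs at least once. All epochs after its last occurrence lower the loss, so the final loss is at most $\ell_k+\varepsilon^2/12$.

In the last step, Lemma 5 applies to each honest output, so this bound holds for all of them. The outputs are pairwise within $\zeta\le\varepsilon$. ∎

**Remark (local smoothness).** The loss rises by at most $T\varepsilon^2/12\le3\Delta$ in total. All reference models thus lie in the set $\{L\le L(\theta_0)+3\Delta\}$, where smoothness gives $\|\nabla L\|\le\sqrt{8\Delta}$. The proof therefore uses the Lipschitz bounds only on balls of radius $1+3\sqrt\Delta$ centered in that set. Any $C^3$ loss with bounded sublevel sets meets this condition after multiplication by a small enough constant.

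## 8 Optimality

We now prove Theorem 3. By translation, take $\theta_0=0$. Let $D$ be the odd number in $\{k+1,k+2\}$, and view $\mathbb R^D$ as a subspace of $\mathbb R^d$. For $c$ small, the hypothesis on $N$ gives $DN\le f/2$.

### 8.1 The losses

For a unit vector $u\in\mathbb R^D$, let $P_u$ be the orthogonal projection onto $u^\perp\cap\mathbb R^D$. Define
$$\Lambda_u(\theta)=\frac{\|\theta\|^2}{2}-\frac{2\|P_u\theta\|^2}{1+\|\theta\|^2}.$$

By Leibniz's rule, the first three derivatives of $\theta^\top A\theta/(1+\|\theta\|^2)$ are bounded by an absolute constant times $\|A\|$. This has two consequences:

- For a small absolute constant $c_1\le1$, the loss $L_u=c_1\Lambda_u$ has 1-Lipschitz gradient and Hessian.
- The gradients and Hessians of $L_u$ and $L_{u'}$ differ by $O(\|u-u'\|)$, uniformly in $\theta$.

**Lemma 6.** *The loss $L_u$ satisfies Assumption 1 with $\Delta=1$. For $\varepsilon\le\varepsilon_0$, every $\theta$ with $L_u(\theta)\le\ell_k+\varepsilon$ satisfies*
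$$\|P_u\theta\|\ge1/3\quad\text{and}\quad\|\theta\|\le2. \tag{8}$$

*Proof.* Put $a=\|P_u\theta\|^2$ and $b=\|\theta\|^2-a$. Then
$$\|\nabla\Lambda_u\|^2=4a\left(\frac12-\frac{2(1+b)}{(1+a+b)^2}\right)^2+4b\left(\frac12+\frac{2a}{(1+a+b)^2}\right)^2 .$$
This function of $(a,b)$ does not depend on the dimension. It tends to infinity with $a+b$, and it vanishes only at $(0,0)$ and $(1,0)$. The values of $\Lambda_u$ there are $0$ and $-1/2$, which proves the claim about $\Delta$.

By compactness, points with small enough gradient have $(a,b)$ as close as we wish to one of these two pairs. At the origin, the Hessian of $\Lambda_u$ is $I-4P_u$, which has $D-1\ge k$ eigenvalues equal to $-3$. For $\varepsilon_0$ small, no point near the origin is therefore a trap.

All traps thus have $(a,b)$ near $(1,0)$, and $\ell_k+\varepsilon\le-c_1/4$. Finally, $\Lambda_u(\theta)\le-1/4$ implies $a\ge1/8$ and $\|\theta\|^2\le4$. ∎

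### 8.2 A sphere of executions

To each unit vector $x\in\mathbb R^D$ we associate a *scenario*: a loss, an oracle for each server, and a set of omitted messages. Apart from these omissions, all servers follow the protocol.

**Oracles.** Let $h=c_2\zeta/\sqrt D$ for a small absolute constant $c_2$. Give server $i$ the set of thresholds
$$\mathcal C_i^0=\{h(z+i/n):z\in\mathbb Z\}\cap[-2,2].$$
These sets are pairwise disjoint. Round each coordinate of $x$ down to $\mathcal C_i^0$ and normalize the result to obtain $u_i$. Then $\|u_i-x\|\le2h\sqrt D$.

The oracle of server $i$ returns the exact derivatives of $L_{u_i}$. The true loss is $L_{u_1}$. For $c_2$ small, all oracles have accuracy $\zeta$, and $\|P_{u_1}-P_x\|\le1/100$.

**Omissions.** Write $\mathcal C^t=\bigcup_i\mathcal C_i^t$. For $t=1,\dots,N$, choose $\tau_t>0$ such that distinct points of $\mathcal C^{t-1}$ are more than $3n\tau_t$ apart. Set
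$$\mathcal C_j^t=\mathcal C_j^{t-1}\cup\{s\pm j\tau_t:s\in\mathcal C^{t-1}\}.$$
These sets are again pairwise disjoint.

The message from $i$ to $j\ne i$ due at time $t$ is omitted exactly when some coordinate of $x$ lies in $[s-j\tau_t,\ s+j\tau_t)$ for some $s\in\mathcal C_i^{t-1}$.

Each coordinate affects at most one sender per round. So at most $DN\le f/2$ servers omit messages.

**Counting.** Say that $x$ and $x'$ *agree on* a set $\mathcal C$ if, for every coordinate $\alpha$ and every $s\in\mathcal C$, we have $s\le x_\alpha$ exactly when $s\le x'_\alpha$.

Points that agree on $\mathcal C^N$ have the same scenario. Since $|\mathcal C^N|\le(2n+1)^N\cdot5n/h$ and $D\le n$, the number $W$ of scenarios satisfies
$$\log W\le D\log\big(|\mathcal C^N|+1\big)=O\big(kN\log(n/\zeta)\big). \tag{9}$$

Let $\omega$ collect the independent random blocks drawn by the servers at times $0,\dots,N$.

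**Lemma 7.** *Fix $\omega$. If $x$ and $x'$ agree on $\mathcal C_j^t$, then server $j$ has the same state at time $t$ in both scenarios.*

*Proof.* We use induction on $t$. Agreement on $\mathcal C_j^0$ gives the same oracle, which settles $t=0$.

For $t\ge1$, server $j$ has the same state at time $t-1$ by induction. Consider a sender $i\ne j$. The endpoints $s\pm j\tau_t$ belong to $\mathcal C_j^t$, so its message is omitted in both scenarios or in neither.

Suppose it is omitted in neither. For every $s\in\mathcal C_i^{t-1}$ and every $\alpha$, both $x_\alpha$ and $x'_\alpha$ lie outside $[s-j\tau_t,s+j\tau_t)$, and on the same side of it. Hence $x$ and $x'$ agree on $\mathcal C_i^{t-1}$. By induction, server $i$ sends the same message. ∎

Call a scenario *successful for $\omega$* if some $n-f$ servers have output by time $N$, with outputs that are pairwise within $\varepsilon$ and satisfy (8) for $u=u_1$.

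**Lemma 8.** *Some scenario is unsuccessful with probability at least $1/W$.*

*Proof.* It suffices to show that every $\omega$ has an unsuccessful scenario. Suppose instead that all scenarios are successful for some $\omega$. For each $x$, choose a witnessing set of $n-f$ servers, and let $\theta(x)$ be the output of one of them.

Let $\eta$ be the smallest gap in $\mathcal C^N$, and let $\|x-x'\|_\infty<\eta$. In each coordinate, at most one threshold separates $x$ from $x'$. By Lemma 7, at most $D$ servers have different final states.

Since $n-2f-D\ge1$, the two witnessing sets share a server with the same output in both scenarios. Hence $\|\theta(x)-\theta(x')\|\le2\varepsilon$.

Cover the unit sphere of $\mathbb R^D$ by finitely many open sup-norm balls of radius $\eta$, centered at points $x^{(m)}$ of the sphere. Let $(\psi_m)$ be a subordinate continuous partition of unity, and put
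$$V(x)=\sum_m\psi_m(x)\,\theta(x^{(m)}).$$
Then $V$ is continuous and $\|V(x)-\theta(x)\|\le2\varepsilon$. By (8),
$$\|P_xV(x)\|\ge\frac13-\frac2{100}-2\varepsilon>0 .$$

So $x\mapsto P_xV(x)$ is a continuous, nowhere-vanishing tangent field on a sphere of even dimension $D-1$. The hairy ball theorem states that no such field exists. ∎

### 8.3 Forcing a rare event

A lemma of the following kind is central to Efron's argument [12], which builds on [16, 20]. We give a direct proof, by a multi-turn version of Marton's coupling [25].

**Lemma 9.** *Let $\omega_1,\dots,\omega_J$ be independent blocks, drawn in this order, each by a designated one of $n$ servers. Let $E$ be an event of positive probability. Suppose the adversary may corrupt a server after seeing its block, and chooses the current and later blocks of corrupted servers. Then it can force $E$ almost surely while corrupting, in expectation, at most*
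$$\sqrt{2n\log(1/\Pr[E])}$$
*servers.*

*Proof.* Let $Q$ be the law of the blocks conditioned on $E$. Given the earlier blocks, the law of block $j$ under $Q$ has density
$$\rho_j=\frac{\Pr[E\mid\omega_1,\dots,\omega_j]}{\Pr[E\mid\omega_1,\dots,\omega_{j-1}]}$$
with respect to its original law.

The adversary keeps numbers $s_i\in(0,1]$, initially 1, which are functions of the blocks used so far. It maintains two invariants:

- The blocks used so far are distributed as under $Q$.
- Given those blocks, the servers are uncorrupted independently, with probabilities $s_i$.

Let server $i$ own block $j$, and write $s=s_i$. If $i$ is uncorrupted and draws $w$, the adversary leaves it alone with probability $\min(1,\rho_j(w)/s)$, and corrupts it otherwise. If $i$ is corrupted, now or earlier, its block is drawn with density proportional to $(\rho_j-s)_+$.

Given the earlier blocks, the uncorrupted case contributes density $\min(s,\rho_j)$. The remaining probability is exactly the integral of $(\rho_j-s)_+$. The total density is therefore $\rho_j$. Given the new block, $i$ is uncorrupted with probability
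$$s_i^{\text{new}}=\min(1,s/\rho_j).$$
This operation does not consult the status of any other server, so both invariants persist. In particular, $E$ occurs almost surely.

Let $\Psi(s)=s-1-\log s$. This function is nonnegative, vanishes at 1, and is at least $(1-s)^2/2$ on $(0,1]$. Conditionally on the earlier blocks, $\mathbb E_Q[1/\rho_j]\le1$. Hence
$$\mathbb E_Q\Psi(s_i^{\text{new}})\le\mathbb E_Q\Psi(s/\rho_j)\le\Psi(s)+\mathbb E_Q\log\rho_j .$$

The product of the $\rho_j$ equals $1/\Pr[E]$ almost surely under $Q$. Summing over the blocks, the final values satisfy
$$\sum_i\mathbb E(1-s_i)^2\le2\log(1/\Pr[E]).$$
The expected number of corruptions is $\sum_i\mathbb E(1-s_i)$, and the Cauchy–Schwarz inequality concludes. ∎

### 8.4 Proof of Theorem 3

Fix the scenario given by Lemma 8, and let $E$ be the event that it is unsuccessful. The adversary uses the loss and oracles of this scenario. It corrupts the at most $f/2$ servers that must omit messages.

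It then runs the strategy of Lemma 9 on the random blocks, in chronological order. Corrupted servers follow the protocol with the substituted blocks, apart from the prescribed omissions. The adversary gives up if this strategy would corrupt more than $f/2$ servers.

By Lemma 9, Markov's inequality and (9), it gives up with probability at most
$$\frac{2\sqrt{2n\log W}}{f}=O\!\left(\frac{\sqrt{nkN\log(n/\zeta)}}{f}\right)\le\frac1{10},$$
provided $c$ is small enough.

Otherwise $E$ occurs, and at least $n-f$ servers are honest. If they had achieved $(\varepsilon,k)$-learning by time $N$, then by Lemma 6 they would witness that the scenario is successful. This contradicts $E$. ∎
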